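# The Price of Not Pooling: Minimax Rates and the Smallest Block Size for Testing Proportional Hazards with Streams of Survival Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Online tests of the proportional hazards (PH) assumption analyze each block of a data stream separately and retain a few summaries. It has not been known how much power this gives up, or how small a block may be. We answer both questions for $K$ blocks of size $n$ when the baseline hazard, the censoring and the covariate distribution may change between blocks. With $n\le4$, some smooth violations of PH cannot be detected by any test, however long the stream. With $n\ge5$, we determine the minimax detection rate against time-varying coefficients of smoothness $s\ge1$, up to constants, for every $n$ and $K$. The rate of the pooled analysis is retained if and only if $K=O(n^{s-3/4})$. Past this point lies a plateau on which further blocks help only logarithmically, followed by two slower polynomial regimes. A one-pass rank test attains the rate, and the lower bounds apply even to tests that store the whole stream.

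## 1 Introduction

Survival data often accumulate in blocks, and refitting a model to all past records at each arrival is costly. Online updating methods avoid this by carrying forward a small summary of each block (Lin and Xi, 2011; Schifano et al., 2016). For the model of Cox (1972), such a summary is naturally built from risk sets formed within the block. The analysis then tolerates a baseline hazard that drifts along the stream, but it never compares subjects from different blocks.

The PH assumption is usually checked with the test of Grambsch and Therneau (1994), or with omnibus tests such as that of Lin, Wei and Ying (1993). Xue et al. (2018) introduced an online version of the former. They obtained its null distribution for $K=O(n^\gamma)$ blocks of size $n$, with $\gamma$ restricted to a range below $1/3$. They studied power by simulation and listed the choice of block size as a question for further work. This leaves open which violations can be detected at all from separate blocks, and when separate blocks are as informative as pooled data.

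In this work we settle both matters for smooth time-varying coefficients. Consistent testing is possible exactly when $n\ge5$. For such $n$ we find the minimax separation rate jointly in $n$ and $K$, with no logarithmic gap. Two statistics are needed. One compares residuals across blocks and is optimal while $K$ is moderate. The other compares residuals within blocks and is optimal for long streams.

The closest results come from two literatures.

- **Distributed nonparametric testing.** The rate for a single sample goes back to Ingster (see Ingster and Suslina, 2003). Shang and Cheng (2017) and Liu, Shang and Cheng (2018) studied how many machines particular divide-and-conquer regression tests can use. Szabó, Vuursteen and van Zanten (2022) found minimax rates under a bit budget. In those problems all machines share one coordinate system. Here the loss arises because blocks do not share a time scale, and it remains when storage is unlimited.
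- **Rank patterns.** Hoeffding (1948) characterized independence by patterns of five observations, and our within-block statistic borrows his idea of estimating an integrated square. For independence, four observations suffice (Yanagimoto, 1970; Bergsma and Dassios, 2014). Hàn, Kiwi and Pavez-Signé (2020) showed that patterns of length three determine a uniformly mixed binary word, and that piecewise polynomial limits are determined by finitely many patterns. Kenyon (2026) counted the algebraically independent patterns of short length.

To our knowledge, neither the threshold of five for PH nor the rates below have appeared before.

Section 2 describes the model and the testing problem. Section 3 presents the tests and the main theorems. Section 4 gives their consequences for block size, and Section 5 is a discussion. The proofs are in Appendices A and B.

## 2 Cox Model for a Stream of Blocks

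### 2.1 Notation and Preliminaries

There are $K$ independent blocks, each holding $n$ independent copies of $(T,\delta,X)$, and $N=nK$. Here $T=\min(T^*,C)$ and $\delta=I(T^*\le C)$, for an event time $T^*$ and a censoring time $C$. The distribution may differ between blocks. Let $F_k$ be the distribution function of $T$ in block $k$. The event hazard in that block is

$$\lambda_k(t\mid X)=\lambda_{0k}(t)\exp\{X^\top\beta(F_k(t))\},\tag{1}$$

where $\lambda_{0k}\ge0$ is unspecified and $\beta:[0,1]\to\mathbb R^p$.

This is the alternative of Grambsch and Therneau (1994) on the rank time scale, with the shape of the time variation left unknown. The scale $U=F_k(T)$ is uniform on $[0,1]$ and is unaffected by a change of clock within a block. For example, with two groups of fixed proportions and no censoring, a multiplicative frailty produces the same $\beta$ in (1) for every baseline hazard.

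Consider two subjects from one block. Let $V$ be the smaller of their values of $U$, and let $\Delta$ be the event indicator of the subject who leaves first. Let $Z$ be that subject's covariate vector minus the other's.

Fix $p\geq 1$, $s\ge1$, $B>0$, $0<\kappa\le1/4$ and $0<\tau<\tau_1<1$. Write $\|\beta\|_{(s)}$ for the Hölder norm. This is the largest of the supremum norms of the derivatives of order $0,\dots,\lceil s\rceil-1$ and the Hölder constant, with exponent $s-\lceil s\rceil+1$, of the last of them. We assume the following in every block.

- **C1.** $X\in[0,1]^p$ and $T<\infty$. Given $X$, the times $T^*$ and $C$ are independent and have hazard functions.
- **C2.** $\|\beta\|_{(s)}\le B$.
- **C3.** $E(\Delta ZZ^\top\mid V=u)\succeq\kappa I$ for almost all $u\le\tau_1$.

Condition C3 asks that informative events occur early in follow-up. No smoothness is required of the baseline hazard or the censoring hazard.

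We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$. Positive constants $c$ and $C$ depend only on $(p,s,B,\kappa,\tau,\tau_1)$ unless stated otherwise.

### 2.2 The Testing Problem

The null hypothesis $H_0$ is that $\beta$ is constant. We measure a violation by

$$d(\beta)=\min_{b\in\mathbb R^p}\Big\{\int_0^\tau|\beta(u)-b|^2du\Big\}^{1/2}.$$

The minimax risk at separation $x>0$ is

$$\mathcal R_{n,K}(x)=\inf_\varphi\Big\{\sup_{H_0}E\varphi+\sup_{d(\beta)\ge x}E(1-\varphi)\Big\}.$$

The suprema run over streams satisfying (1) and C1–C3, and an empty supremum is zero. The infimum is over all tests based on the complete raw data.

A *rank test* uses only the sequence of pairs $(\delta,X)$ in each block, sorted by follow-up time. The statistic of Xue et al. (2018) gives a rank test when the Kaplan–Meier transformation is computed within blocks.

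Put $y=K/n^{s-3/4}$ and define

$$J_1=\begin{cases}N^{2/(4s+1)}=\sqrt n\,y^{2/(4s+1)},&y\le1,\\ \min\{n,\sqrt{n\log(ey)}\},&y>1,\end{cases}$$

$$J_2=\min\big\{(n^2K)^{1/(4s+1)},\ (n^5K)^{1/(4s+4)}\big\},$$

and

$$J_*=\max(J_1,J_2),\qquad \rho(n,K)=J_*^{-s}.\tag{2}$$

We use three elementary properties.

- The first term in $J_2$ is the smaller one exactly when $K\le n^{4s-1}$, that is, when $J_2\le n$.
- If $J_2>J_1$, then $y>1$ and $J_2\ge\sqrt n$.
- Changing $n$ or $K$ by a bounded factor changes $\rho$ by a bounded factor.

A pooled dataset is a single block of size $N$, for which $\rho(N,1)=N^{-2s/(4s+1)}$.

## 3 Online Updated Tests and Their Optimality

Let $n\ge5$. We describe the tests for a stream of $2K$ blocks. The first $K$ blocks give an estimate $\hat b$, and the other $K$, indexed by $k=1,\dots,K$, are used for testing.

Split each block into five groups of $a=\lfloor n/5\rfloor\ge n/9$ subjects, without looking at the data. Match groups 1 and 2 to form $a$ pairs, and match groups 3 and 4 to form another $a$ pairs. Group 5 serves as a reference. The Schoenfeld residual of a pair, treated as its own stratum (Holt and Prentice, 1974), is

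$$r(b)=\frac{\Delta Z}{1+\exp(b^\top Z)}.$$

The *time* of a pair is the smaller of its two follow-up times.

Fix $\tau<\tau'<\tau''<\tau_1$ and an infinitely differentiable $w:[0,1]\to[0,1]$ that equals 1 on $[0,\tau']$ and 0 on $[\tau'',1]$.

### 3.1 Cross-Block Version

Let $\phi_l$ be the orthonormal Legendre polynomials on $[0,1]$, and let $B_{a,j}(u)=\binom aj u^j(1-u)^{a-j}$. For $0\le l\le a$ put

$$\sigma_{a,l}=\prod_{i=1}^l\frac{a+1-i}{a+1+i},\qquad h_l(j)=\frac{a+1}{\sigma_{a,l}}\langle B_{a,j},\phi_l\rangle .$$

Take $J=\lfloor J_1/18\rfloor$, $\sigma=\sigma_{a,J}$ and $h=(h_0,\dots,h_J)^\top$.

Consider the $i$th pair from groups 1 and 2. Let $R_i$ and $R_i'$ be the numbers of follow-up times in groups 5 and 4, respectively, that precede its time. Block $k$ contributes

$$L_k=\frac1a\sum_{i=1}^a w(R_i'/a)\,h(R_i)\otimes r_i(\hat b).$$

The statistic is

$$T_1=\frac{a\sigma}{K\sqrt{J+1}}\Big(\Big|\sum_kL_k\Big|^2-\sum_k|L_k|^2\Big).$$

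Only the two running sums and $\hat b$ are carried between blocks.

### 3.2 Within-Block Version

Take $m=\min(a,\lceil J_2\rceil)$. The follow-up times of $m$ reference subjects cut the time axis into $m+1$ bins. Let $S_{kj}$ be $1/a$ times the sum of $r(\hat b)$ over the pairs from groups 1 and 2 whose time is in bin $j$. Define $S'_{kj}$ in the same way from groups 3 and 4. The statistic is

$$T_2=a\sqrt{m/K}\,\sum_kW_k,\qquad W_k=\sum_{j=0}^mS_{kj}^\top S_{kj}'.$$

Given the bins, the two factors are independent with the same mean, so $W_k$ estimates a sum of squares. The smallest block allowing this has two pairs and one reference subject, five subjects in all.

### 3.3 Where to Evaluate the Residuals

We use projected stochastic gradient steps, as Tarkhan and Simon (2020) did for the Cox model. Let $\Pi_B$ be projection onto $\{|b|\le B\}$, and let $\kappa_0=\kappa\tau_1e^{-B\sqrt p}/4$. Starting from $b_1=0$, pass through the $aK$ pairs from groups 1 and 2 of the first $K$ blocks, with

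$$b_{i+1}=\Pi_B\{b_i+r_i(b_i)/(\kappa_0i)\}.$$

Set $\hat b=b_{aK+1}$. The proposed statistic $T_*$ is $T_1$ if $J_1\ge J_2$, and $T_2$ otherwise.

### 3.4 Theoretical Results

**Theorem 3.1 (minimax rate).** *For each $\alpha\in(0,1)$ there are constants $c_\alpha,C_\alpha>0$ such that, for all $n\ge5$ and $K\ge1$,*

$$\mathcal R_{n,K}\{C_\alpha\rho(n,K)\}\le\alpha,\qquad \mathcal R_{n,K}\{c_\alpha\rho(n,K)\}\ge1-\alpha .$$

*The upper bound is attained by a rank test that reads each block once and carries $O(\min\{n,\sqrt{n\log(eK)}\})$ numbers between blocks. For rank tests, the lower bound holds even when all blocks have the same distribution and there is no censoring.*

**Theorem 3.2 (four subjects are not enough).** *There is $x_0>0$ such that $\mathcal R_{n,K}(x_0)=1$ for all $n\le4$ and all $K$. More specifically, there are two uncensored models with infinitely differentiable $\beta$, one satisfying PH and one violating it, under which the ranked data of a block of four have exactly the same distribution.*

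The upper bound in Theorem 3.1 rests on the following finite-sample statement.

**Proposition 3.3.** *There is $C_0$ such that the following hold for all $n\ge5$, $K\ge1$ and $z\ge1$.*

1. *Under $H_0$, $P(T_*>z)\le C_0/z$.*
2. *If $d(\beta)\ge C_0\sqrt z\,\rho(n,K)$, then $P(T_*\le z)\le C_0(z^{-1}+K^{-1/2})$.*

The length of the stream need not be known in advance. Run the test afresh on consecutive stretches of $2\cdot2^i$ blocks, $i=1,2,\dots$, with critical values $z_i=\max(1,C_0)\,i(i+1)/\alpha$.

**Corollary 3.4.** *For $n\ge5$, this procedure ever rejects a true $H_0$ with probability at most $\alpha$. It eventually rejects almost surely whenever $d(\beta)>0$. If $K\ge4$ and $d(\beta)\ge C\alpha^{-1/2}\rho(n,K)\log K$, it has rejected by block $K$ with probability at least $1-C/\log^2K$.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

## 4 Consequences for the Choice of Block Size

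For $K=n^\gamma$ and $n\to\infty$, formula (2) gives four regimes.

| Number of blocks | Minimax separation | Statistic |
|---|---|---|
| $\gamma\le s-3/4$ | $N^{-2s/(4s+1)}$ | cross-block |
| $s-3/4<\gamma\le2s-3/2$ | $(n\log n)^{-s/2}$ | cross-block |
| $2s-3/2<\gamma\le4s-1$ | $(nN)^{-s/(4s+1)}$ | within-block |
| $\gamma>4s-1$ | $(n^4N)^{-s/(4s+4)}$ | within-block |

For fixed $n\ge5$ the rate is $K^{-s/(4s+4)}$.

**Pooling can be avoided at no cost in rate if and only if $K=O(n^{s-3/4})$.** Indeed, if $y$ is bounded then $J_*\asymp N^{2/(4s+1)}$. If $y\to\infty$, then $J_*/N^{2/(4s+1)}$ is at most

$$\max\{y^{-2/(4s+1)}\sqrt{\log(ey)},\ K^{-1/(4s+1)}\},$$

which tends to zero. Blocks should therefore contain at least of order $N^{4/(4s+1)}$ subjects. The exponent matches the sufficient condition that Liu, Shang and Cheng (2018) obtained, up to a logarithm, for their spline regression test. Here the condition is also necessary, and for every test.

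The regimes have a simple interpretation. A rank locates a subject on the quantile scale with error of order $n^{-1/2}$. Finer oscillations of $\beta$ are exponentially attenuated when blocks are aligned by rank, and this causes the plateau. Such oscillations still correlate neighboring residuals within a block, an effect of second order that long streams reveal. The last regime begins when the oscillations are finer than the spacing $1/n$ between subjects.

For twice differentiable coefficients, nothing is lost up to $K=n^{5/4}$. Increasing $K$ from there to $n^{5/2}$ improves the detection limit only by a logarithmic factor.

## 5 Discussion

We have determined when PH can be tested from separate blocks and how accurately. The results also apply to a stratified Cox model with strata in the role of blocks, such as families, centers or matched sets. In particular, no test is consistent against all smooth violations of the form (1) in matched sets of at most four.

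The scope of the lower bounds should be kept in mind. For rank tests they hold in a homogeneous stream. For arbitrary tests they use the full freedom of the block-specific baseline hazards. They do not restrict a method that knows the baseline is shared and uses actual times on a common scale.

Some questions remain. The tests use $s$ and the constants in C2 and C3, and we have not found the exact cost of adapting to them. Their critical values come from moment inequalities and are conservative. Practical calibration, sharp constants and the case $s<1$ are left for future work.

## Appendix A: Upper Bounds

We use two classical facts.

**(F1)** (Derriennic, 1981.) The operator $\mathcal D_af=(a+1)\sum_jB_{a,j}\langle B_{a,j},f\rangle$ has eigenfunctions $\phi_l$. Its eigenvalues are $\sigma_{a,l}$ for $l\le a$ and zero for $l>a$.

It follows that

$$\sum_jh_l(j)B_{a,j}=\phi_l,\qquad \frac1{a+1}\sum_jh_l(j)h_{l'}(j)=\frac{I(l=l')}{\sigma_{a,l}}.\tag{3}$$

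The product formula gives $\sigma_{a,l}\le e^{-l^2/(a+1)}$. It also gives $1/\sigma_{a,l}\le e^{4l^2/a}$ for $l\le a/2$.

**(F2)** (Jackson's theorems; DeVore and Lorentz, 1993, Chapter 7.) Polynomials of degree at most $J$ approximate $g$ uniformly within $C\|g\|_{(s)}(J+1)^{-s}$. They approximate the indicator of any interval in $L^1[0,1]$ within $C/(J+1)$, with an absolute constant.

### A.1 Residuals and the Initial Estimate

**Lemma A.1.** *Let $|b|\le B$ and $\theta=\beta-b$. In block $k$ define $f_k(u)=2(1-u)E\{r(b)\mid V=u\}$. Then $f_k=A_k\theta$, where $A_k(u)$ is symmetric, $0\preceq A_k\preceq CI$, and $A_k\succeq cI$ on $[0,\tau_1]$. Also $\int A_k\succeq\kappa_0I$.*

*Proof.* Let $\Psi(x)=1/(1+e^{-x})$ and $D=X_1-X_2$. Then $r(b)=\Delta D\{I(T_1<T_2)-\Psi(b^\top D)\}$.

Condition on the covariates, on $V=u$ and on $\Delta=1$. The two survival probabilities and the baseline hazard cancel, so subject 1 is the one who fails with probability $\Psi\{\beta(u)^\top D\}$. The claimed form therefore holds with

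$$A_k(u)=2(1-u)E\Big[\Delta DD^\top\int_0^1\Psi'\{(b+t\theta(u))^\top D\}\,dt\ \Big|\ V=u\Big].$$

The inner integral lies between $e^{-B\sqrt p}/4$ and $1/4$. Now use $DD^\top=ZZ^\top$, condition C3, and the fact that $V$ has density $2(1-u)$. ∎

**Lemma A.2.** *Under $H_0$, $E|\hat b-\beta|^2\le C/(aK)$.*

*Proof.* Put $e_i=E|b_i-\beta|^2$. Projection is a contraction and $|r|^2\le p$, so Lemma A.1 gives

$$e_{i+1}\le(1-2/i)e_i+p/(\kappa_0i)^2 .$$

Induction gives $e_i\le2p/(\kappa_0^2i)$ for $i\ge2$. ∎

In Sections A.2 and A.3, moments are conditional on $\hat b=b$ unless stated otherwise. Note that $\|\theta\|_{(s)}\le2B$.

### A.2 The Cross-Block Statistic

Suppose $J_1\ge J_2$, so that $\rho=J_1^{-s}$. Since $J\le a/2$, (F1) gives

$$1/\sigma\le\{e\max(1,y)\}^{1/9}\le CK^{1/9}.$$

Put $t=\sqrt{J+1}/(\sigma aK)$. Then $T_1=(tK^2)^{-1}\sum_{k\ne k'}L_k^\top L_{k'}$. We have

$$tJ_1^{2s}\le C\sigma^{-1}(J_1/\sqrt n)^{2s+1/2}/y\le C.\tag{4}$$

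For $y\le1$ the middle expression equals $C/\sigma$. For $y>1$ it is at most $Cy^{-8/9}\{\log(ey)\}^{s+1/4}$.

Let $\tilde w=\sum_jw(j/a)B_{a,j}$ and $g=\tilde w\theta$. Each derivative of a Bernstein polynomial is bounded by the supremum of the corresponding derivative of $w$. Hence $\|g\|_{(s)}\le C$. Markov's inequality gives $\tilde w\ge1-\tau/\tau'$ on $[0,\tau]$, and Hoeffding's inequality gives $\tilde w\le e^{-ca}$ on $[\tau_1,1]$. Thus

$$\|g\|\ge c\,d(\beta),\qquad \int_{\tau_1}^1|g|^2\le Ce^{-ca}\le CJ_1^{-2s}.\tag{5}$$

*Mean of one block.* Given $V_i=u$, the counts $R_i$ and $R'_i$ are independent binomial$(a,u)$ variables, independent of $r_i$. By (3), $\mu_k=EL_k$ is the vector of Legendre coefficients of $A_kg$ up to degree $J$. In particular $|\mu_k|\le C\|g\|$.

*Covariance of one block.* Write $\operatorname{Cov}(L_k)=\Sigma'+\Sigma''$. Here $\Sigma'$ is the expected covariance given groups 4 and 5, and $\Sigma''$ is the covariance of the conditional mean.

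Since $P(R_i=j)\le2/(a+1)$, identity (3) gives $\Sigma'\preceq2p(\sigma a)^{-1}I$.

Let $\hat w(u)$ be the weight given to a pair with $V=u$. It depends only on group 4, and $E\hat w(u)^2\le\tilde w(u)^2+C/a$. The conditional mean of $L_k$ is $\sum_jh(j)\otimes\int_{I_j}\hat wf_k$, where $I_0,\dots,I_a$ are the bins formed by group 5 on the $U$ scale. Two points $u$ and $v$ share a bin with probability $(1-|u-v|)^a$, and this kernel has operator norm at most $2/(a+1)$. Using (3) again,

$$\operatorname{tr}\Sigma''\le\frac{a+1}\sigma E\sum_j\Big|\int_{I_j}\hat wf_k\Big|^2\le\frac2\sigma E\|\hat wf_k\|^2\le\frac C\sigma\Big(\|g\|^2+\frac1a\Big).$$

The Frobenius norm of $\operatorname{Cov}(L_k)$ is therefore at most $v=C\sigma^{-1}(\sqrt{J+1}/a+\|g\|^2)$.

*Moments of $T_1$.* Decomposing the sum over $k\ne k'$ into its linear and degenerate parts gives

$$\operatorname{Var}(tT_1)\le C(v^2/K^2+v\|g\|^2/K).$$

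Put $G=\|g\|^2/t$. Since $v/(Kt)\le C(1+K^{-1/2}G)$,

$$|ET_1|\le CG,\qquad \operatorname{Var}(T_1)\le C(1+G+K^{-1/2}G^2).\tag{6}$$

Under $H_0$ we have $G\le aK|\hat b-\beta|^2$. By (6) and Lemma A.2, $E|T_1|\le C$ unconditionally. Markov's inequality gives part 1 of Proposition 3.3.

For part 2, let $\Pi$ be the projection onto polynomials of degree at most $J$. Let $\bar A$ and $\bar\mu$ denote averages over blocks. By Lemma A.1, (F2) and (5),

$$|\bar\mu|\,\|g\|\ge\langle\bar Ag,\Pi g\rangle\ge c\|g\|^2-C\rho^2-C\rho\|g\|.$$

For $C_0$ large, it follows that $|\bar\mu|\ge c\|g\|$. Hence

$$ET_1=t^{-1}\Big(|\bar\mu|^2-K^{-2}\sum_k|\mu_k|^2\Big)\ge(c-C/K)G .$$

By (4) and (5), $G\ge c\,d(\beta)^2/\rho^2\ge cC_0^2z$. When $K$ exceeds a constant, $ET_1\ge\max(cG,2z)$, and Chebyshev's inequality with (6) gives part 2. For smaller $K$ the bound is trivial once $C_0$ is large.

### A.3 The Within-Block Statistic

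Suppose $J_2>J_1$, so that $\rho=J_2^{-s}$ and $J_2\ge\sqrt n$. Now put $t=\sqrt{K/m}/a$. We first note that

$$m^{-2}\le t.\tag{7}$$

This is equivalent to $Km^3\ge a^2$, which is clear if $m=a$. Otherwise $J_2\le m<n$, and $Km^3\ge J_2^{4s+4}/n^2\ge n^{2s}\geq a^2$.

Let $\ell_{kj}$ be the length of bin $j$ on the $U$ scale, and let $\mu_{kj}$ be the integral of $f_k$ over that bin. Put

$$Y_k=\sum_j|\mu_{kj}|^2,\qquad Y=\sum_kY_k,\qquad \Lambda^2=\sum_{k,j}\ell_{kj}^2 .$$

Then $E(W_k\mid\text{bins})=Y_k$ and $E\Lambda^2=2K/(m+2)$.

*Variance.* Given the bins, $(S_{kj})_j$ and $(S'_{kj})_j$ are independent with a common mean $\mu$ and a common covariance $\Sigma$. The matrix $\Sigma$ is dominated by the block diagonal matrix with blocks $2p\ell_{kj}I/a$. The inner product of the two vectors has variance $\operatorname{tr}\Sigma^2+2\mu^\top\Sigma\mu$. Therefore

$$\operatorname{Var}\Big(\sum_kW_k\ \Big|\ \text{bins}\Big)\le C(\Lambda^2/a^2+\Lambda Y/a).\tag{8}$$

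Deleting a reference point merges two adjacent bins and changes $Y_k$ by $2\mu_{k,j-1}^\top\mu_{kj}$. The Efron–Stein inequality gives

$$\operatorname{Var}(Y_k)\le CE\sum_{j=1}^m|\mu_{k,j-1}|^2\ell_{kj}^2\le CEY_k/m^2 .$$

For the last step, index a bin by the reference subjects at its ends, and condition on their positions and on their being adjacent. The remaining reference points are independent and uniform outside the bin. So the next bin is longer than $x$ with probability at most $(1-x)^{\max(m-2,0)}$, and its expected squared length is at most $C/m^2$.

By (7), $\operatorname{Var}(Y)\le Ct\,EY$. Hence $E(\Lambda Y)/a\le Ct(EY^2)^{1/2}\le Ct(t+EY)$. Combining this with (8),

$$ET_2=EY/t\ge0,\qquad \operatorname{Var}(T_2)\le C(1+ET_2).\tag{9}$$

Under $H_0$, $Y\le C|\hat b-\beta|^2\Lambda^2$. By Lemma A.2 its unconditional mean is at most $C/(am)\le Ct$. So $E|T_2|\le C$ unconditionally, which gives part 1.

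*Mean under the alternative.* We claim that, for every Lipschitz $g$ with $g(1)=0$,

$$\langle f_k,g\rangle^2\le C\,EY_k\,\big(m\|g\|^2+\|g'\|^2/m\big).\tag{10}$$

We have $EY_k=\iint f_k(u)^\top f_k(v)(1-|u-v|)^m\,du\,dv$.

First let $m\ge2$. Then $(1-|x|)_+^m=mE(H-|x|)_+$, where $H$ has density $(m-1)(1-u)^{m-2}$ on $[0,1]$. This density is at least $cm$ on $[0,1/m]$. The Fourier transform of the kernel is therefore

$$\frac{2mE(1-\cos\omega H)}{\omega^2}\ge\frac{cm}{m^2+\omega^2}.$$

Extend $f_k$ by zero, and extend $g$ to an even function that vanishes outside $[-1,1]$. Plancherel's identity and the Cauchy–Schwarz inequality give (10).

For $m=1$, write $Y_k$ as a function of the reference points. For $x<x'$, the inequality $|\int_x^{x'}f_k|^2\le2|\int_0^xf_k|^2+2|\int_0^{x'}f_k|^2$ shows that $Y_k(x,x')\le3\{Y_k(x)+Y_k(x')\}$. So (10) follows from the case $m=2$.

Take $g=w\theta$. Then $\langle f_k,g\rangle\ge c\|g\|^2$ and $\|g\|\ge d(\beta)\ge J_2^{-s}$.

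To bound $g'$, cut $[0,1]$ into $\lceil J_2\rceil$ equal intervals. On each, let $P$ be a Taylor polynomial of $g$ of degree $\lceil s\rceil-1$. Then $|g-P|\le CJ_2^{-s}$ and $|g'-P'|\le CJ_2^{1-s}$. On each interval the $L^2$ norm of $P'$ is at most $CJ_2$ times that of $P$. Thus

$$\|g'\|\le C(J_2\|g\|+J_2^{1-s})\le CJ_2\|g\|.$$

Since $m\le2J_2$, (10) yields $EY_k\ge cm\,d(\beta)^2/J_2^2$. Also $m\ge c\min(n,J_2)$ and $n^2K\min(n,J_2)^3\ge J_2^{4s+4}$. Therefore

$$ET_2\ge c\,d(\beta)^2\,a\sqrt K\,m^{3/2}/J_2^2\ge c\,d(\beta)^2/\rho^2 .$$

Chebyshev's inequality and (9) give part 2. This proves Proposition 3.3. ∎

### A.4 The Upper Bound in Theorem 3.1, and Corollary 3.4

Apply Proposition 3.3 with $\lfloor K/2\rfloor$ blocks in each half and $z=\max(1,4C_0/\alpha)$. The sum of the two error probabilities is at most $\alpha$ once $K\ge K_\alpha$, for a constant $K_\alpha$.

If $K<K_\alpha$ and $n\ge5K_\alpha$, first divide each block into $K_\alpha$ equal blocks, discarding any remainder. This changes $\rho$ by a bounded factor. In the remaining cases $n$ and $K$ are both bounded. Then $C_\alpha\rho>B\ge d(\beta)$ for large $C_\alpha$, and the alternative is empty. The storage bound follows from $J\le J_1$.

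For the corollary, the false rejection probabilities sum to at most $\alpha\sum_i1/\{i(i+1)\}=\alpha$. By block $K$, a stretch with $2^i\ge K/8$ has been completed, and part 2 of Proposition 3.3 applies to it. Finally, $\rho(n,K)\log K\to0$ as $K\to\infty$, which gives almost sure rejection. ∎

## Appendix B: Lower Bounds

### B.1 A Two-Group Submodel and the Reduction to Ranks

Let there be no censoring, and let the coordinates of $X$ be independent Bernoulli$(1/2)$ variables. Put $G=2X^{(1)}-1$. Given $X$, let $U$ have density $1+G\eta(u)$ on $[0,1]$, where $|\eta|<1$ on $(0,1)$ and $\int\eta=0$. Then $U$ is marginally uniform.

With $H_1(u)=\int_0^u\eta$, model (1) holds for $T=U$, with

$$\beta^{(1)}(u)=2\operatorname{artanh}\eta(u)+2\operatorname{artanh}\frac{H_1(u)}{1-u}\tag{11}$$

and all other coefficients zero.

Given $V=u$, a pair differs in $X^{(1)}$ with probability $\{1-\eta(u)\bar\eta(u)\}/2$, where $\bar\eta(u)$ is the average of $\eta$ over $[u,1]$. So C3 holds if $|\eta|\le1/2$ on $[0,\tau_1]$. The other covariates are independent of $(U,G)$ and cancel from all likelihood ratios.

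The next lemma adapts the Ramsey argument of Moran, Snir and Manber (1985) for comparison-based algorithms.

**Lemma B.1.** *Fix finitely many functions $\eta$, a test $\varphi$ and $\epsilon>0$. There are a rank test $\tilde\varphi$ and strictly increasing maps $t_1,\dots,t_K$ with the following property. For each listed $\eta$, the stream with $T=t_k(U)$ in block $k$ satisfies (1) with the same $\beta$, and $|E\varphi-E\tilde\varphi|\le2\epsilon$.*

*Proof.* Take positive integers $z_1<\dots<z_N$ and an array $x=(x_{ki})$ of binary covariate vectors. Form a dataset in which the $i$th smallest time of block $k$ is $z_{(k-1)n+i}$ plus an independent uniform$(0,1)$ variable, with covariate $x_{ki}$. List the subjects of each block in random order. Let $\bar\varphi(z,x)$ be the expected value of $\varphi$ on this dataset.

Color the set $\{z_1,\dots,z_N\}$ by the vector $(\lfloor\bar\varphi(z,x)/\epsilon\rfloor)_x$. There are finitely many colors. By Ramsey's theorem there is an infinite set $\{y_1<y_2<\cdots\}$ whose $N$-subsets all have the same color. Let $\tilde\varphi(x)$ be the common value of $\epsilon\lfloor\bar\varphi(z,x)/\epsilon\rfloor$.

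For a large integer $L$, let $t_k$ map $[(i-1)/L,i/L)$ affinely onto $[y_{(k-1)L+i},\,y_{(k-1)L+i}+1)$ for $i=1,\dots,L$. Then $F_k\{t_k(u)\}=u$. So (1) holds with the same $\beta$ and a baseline hazard that is zero between these intervals.

Replace each $\eta$ by its averages over the $L$ cells. This changes the law of the stream by $o(1)$ in total variation as $L\to\infty$. After the replacement, the fractional parts of the times are independent and uniform, and independent of the cells and the covariates. With probability $1-o(1)$, no two subjects of a block share a cell. On that event, the conditional mean of $\varphi$ given the cells and covariates is within $\epsilon$ of $\tilde\varphi$. Taking $L$ large completes the proof. ∎

It therefore suffices to prove lower bounds for rank tests over finitely many functions $\eta$, with identically distributed blocks.

### B.2 A Prior Orthogonal to Polynomials of Low Degree

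Let $D\ge2$ be a large constant and $\varepsilon_0\le1/2$ a small one, chosen in that order and depending on $\alpha$. Put

$$q=\lceil DJ_*\rceil,\qquad M=\lceil3q/\tau\rceil,\qquad \varepsilon=\varepsilon_0M^{-s}.$$

Independent random bumps would leave too much signal at low frequencies, so we filter them. Define

$$P(\vartheta)=\sum_{j=0}^q(j/q-1/2)_+\,B_{q,j}\{\sin^2(\vartheta/2)\}=\sum_{|t|\le q}\nu_te^{\mathrm it\vartheta}.$$

The coefficients $\nu_t$ are real, and they satisfy

$$\sum_t\nu_tt^l=0\quad(0\le l\le q),\qquad \nu_0\ge\frac1{2\pi},\qquad \sum_t|\nu_t|\le1.\tag{12}$$

The first property holds because $P$ has a zero of order greater than $q$ at the origin. Jensen's inequality gives $P(\vartheta)\ge(-\cos\vartheta)_+/2$, and integrating gives the second. For the third, $P\le\sin^2(\vartheta/2)/2$ gives $\nu_0\le1/4$. Also $|P'|\le|\sin\vartheta|/2$, so Parseval's identity gives $\sum_{t\ne0}|\nu_t|\le(\pi^2/3)^{1/2}8^{-1/2}<3/4$.

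Let $\zeta_1,\dots,\zeta_{3q}$ be independent random signs. Fix a nonzero infinitely differentiable $\psi$, compactly supported in $(0,1)$, with $|\psi|\le1$. Put $\psi_j(u)=\psi(Mu-j+1)$, and define

$$\xi_j=\sum_{i=q+1}^{2q}\nu_{j-i}\zeta_i,\qquad \eta=\varepsilon\sum_{j=1}^{3q}\xi_j\psi_j .$$

This prior has four properties.

**(a) Convex domination.** We have $|\xi_j|\le1$, and $E\Phi(\xi)\le E\Phi(\zeta)$ for every convex $\Phi$.

Indeed, by (12), $\xi$ is a convex combination of the zero vector and signed shifts of $(\zeta_iI\{q<i\le2q\})_i$. Each of these is distributed as $\zeta$ with some coordinates replaced by their mean, zero. Apply Jensen's inequality twice.

**(b) Orthogonality.** The function $\eta$ is orthogonal to all polynomials of degree at most $q$.

The inner product of such a polynomial with $\psi_j$ is a polynomial in $j$ of degree at most $q$, and (12) annihilates it.

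**(c) Small primitives.** Let $H_0=\eta$ and $H_l(u)=\int_0^uH_{l-1}$. For $1\le l\le q/2$ we have $H_l(1)=0$ and $\|H_l\|_\infty\le\varepsilon(C_1/q)^l$, where $C_1$ is absolute.

Integration by parts shows that $H_{l-1}$ is orthogonal to polynomials of degree at most $q-l+1$. Subtract such a polynomial from the indicator of $[0,u]$ and use (F2).

**(d) Membership and separation.** For small $\varepsilon_0$, every $\eta$ gives a model satisfying C1–C3. For large $D$, $d(\beta)\ge c\varepsilon$ with probability at least $1-C/D$.

Both $\eta$ and $H_1$ vanish outside $[0,\tau]$ and have Hölder norm at most $C\varepsilon_0$. So (11) gives $\|\beta\|_{(s)}\le C\varepsilon_0\le B$.

Next, $\sum_{j=q+1}^{2q}\xi_j\zeta_j$ has mean $\nu_0q$ and variance at most $2q$. By the Chebyshev and Cauchy–Schwarz inequalities, $|\xi|^2\ge\nu_0^2q/4$ with probability at least $1-C/q$. On this event $\|\eta\|\ge c\varepsilon$. Finally, $\beta^{(1)}=2\eta+O(\varepsilon^3+\varepsilon/q)$ uniformly and $\int_0^\tau\eta=0$, so $d(\beta)\ge c\varepsilon$.

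### B.3 The Lower Bound in Theorem 3.1

Let $\chi^2$ be the chi-squared divergence of the prior mixture from the null $\eta=0$, for the ranked data. We show that, for small $\varepsilon_0$,

$$\chi^2\le C_D\varepsilon_0^2,\tag{13}$$

where $C_D$ may depend on $D$.

By (d), every rank test then has total error at least $1-\sqrt{\chi^2}/2-C/D$ at separation $c\varepsilon$. Since $\varepsilon$ is at least a constant multiple of $\rho$, this and Lemma B.1 prove the lower bound.

Under the null, the ordered labels $G_1,\dots,G_n$ of a block are independent signs. Their likelihood ratio under $\eta$ is

$$\mathcal L_\eta=E_U\prod_i\{1+G_i\eta(U_{(i)})\},$$

where $E_U$ averages over uniform order statistics. Let primes denote independent copies, and let $E_U$ average over both samples when two are present. Then

$$1+\chi^2=E\{Q(\eta,\eta')^K\},\qquad Q(\eta,\eta')=E_0(\mathcal L_\eta\mathcal L_{\eta'})=E_U\prod_i\{1+\eta(U_{(i)})\eta'(U'_{(i)})\}.\tag{14}$$

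**Case 1: $y\le1$.** Revealing the values of $U$ can only increase the divergence. By (a), applied to $\xi$ and then to $\xi'$,

$$1+\chi^2\le E(1+\langle\eta,\eta'\rangle)^N\le E\exp(N\varepsilon^2\|\psi\|^2\xi^\top\xi'/M)\le\exp\{N^2\varepsilon^4/(2M)\}.$$

Since $M^{4s+1}\ge N^2$, (13) follows.

**Case 2: $y>1$ and $K\le n^{4s-1}$.** Here $\sqrt n\le q\le M\le C_Dn$ and $M^{4s+1}\ge n^2K$. Put

$$W=\varepsilon^{-2}\sum_i\eta(U_{(i)})\eta'(U'_{(i)}).$$

Then $|W|\le n$, and $n\varepsilon^2\le1$ because $s\ge1$. Hence

$$0\le Q\le E_Ue^{\varepsilon^2W}\le\exp(\varepsilon^2E_UW+\varepsilon^4E_UW^2).$$

The Cauchy–Schwarz and Jensen inequalities give

$$(1+\chi^2)^2\le E\exp(2K\varepsilon^2E_UW)\cdot E\exp(2K\varepsilon^4W^2).\tag{15}$$

*The first factor.* The density of $U_{(i)}$ is $nB_{n-1,i-1}$, so $\varepsilon^2E_UW=n\langle\mathcal D_{n-1}\eta,\eta'\rangle$. By (b), we may delete the eigenvalues of index at most $q$ from this operator. The $\psi_j$ are orthogonal with squared norm at most $1/M$. Thus the exponent equals $\xi^\top\Omega\xi'$ for a matrix $\Omega$ with

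$$\|\Omega\|_F^2\le(2N\varepsilon^2/M)^2\sum_{q<l<n}\sigma_{n-1,l}^2 .$$

If $q\ge n$, the sum is empty. Otherwise $q^2\ge n\log(ey)$, and (F1) bounds the sum by $(n/4q)e^{-2q^2/n}\le M/y^2$. Since $N=n^{s+1/4}y$,

$$\|\Omega\|_F^2\le4\varepsilon_0^4\,n^{2s+1/2}/M^{4s+1}\le4\varepsilon_0^4 .$$

By (a), $Ee^{x^\top\xi}\le e^{|x|^2/2}$ for all $x$. So the first factor is at most its value for standard normal vectors, which is

$$\det(I-\Omega^\top\Omega)^{-1/2}\le(1-4\varepsilon_0^4)^{-1/2}.$$

*The second factor.* We show that

$$Ee^{tW}\le\exp(C_Dt^2n^2/M)\quad\text{for all real }t.\tag{16}$$

For $|t|>M/n$ this follows from $|W|\le n$. Suppose $|t|\le M/n$.

Write $W=\xi^\top\Gamma\xi'$, where $\Gamma_{jj'}=\sum_i\psi_j(U_{(i)})\psi_{j'}(U'_{(i)})$. As $i$ increases, the cells containing $U_{(i)}$ and $U'_{(i)}$ both move to the right or stay fixed. Each new pair of cells therefore contains a cell not visited before by its sample. So the bipartite graph of the nonzero entries of $\Gamma$ is a forest, and the products $\zeta_j\zeta'_{j'}$ along its edges are independent signs.

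Let $N_j$ be the number of $U_i$ in cell $j$, so that $\sum_{j'}|\Gamma_{jj'}|\le N_j$. By (a),

$$E(e^{tW}\mid U,U')\le\prod_{j,j'}\cosh(t\Gamma_{jj'})\le\prod_j\cosh(tN_j).$$

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). The expectation of the last product is thus at most $\{E\cosh(tN_1)\}^M$.

The count $N_1$ is binomial$(n,1/M)$, with $n/M\ge1/C_D$. Hence $EN_1^4\le C_D(n/M)^4$ and $Ee^{2|t|N_1}\le C_D$. It follows that

$$E\cosh(tN_1)\le1+t^2E(N_1^2e^{|t|N_1})\le1+C_Dt^2n^2/M^2,$$

which proves (16).

Now integrate (16) over a centered normal $t$ with variance $4K\varepsilon^4$. The second factor is at most

$$(1-C_DK\varepsilon^4n^2/M)^{-1/2}\le(1-C_D\varepsilon_0^4)^{-1/2}.$$

With (15), this gives (13).

**Case 3: $K>n^{4s-1}$.** Here $q\ge Dn$ and $M^{4s+4}\ge n^5K$. Put $\omega=2C_1n/q$, which is at most $1/2$ for large $D$.

For $S\subseteq\{1,\dots,n\}$ let $a_S=E_U\prod_{i\in S}\eta(U_{(i)})$. Expanding (14),

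$$Q(\eta,\eta)=1+\sum_{S\ne\emptyset}a_S^2 .$$

By (b), $a_S=0$ when $|S|=1$. We prove two further bounds:

$$|a_S|\le(\varepsilon\omega)^{|S|},\qquad |a_{\{i,i+g\}}|\le2\varepsilon^2\omega^g\quad(g\ge2).\tag{17}$$

For the first, condition on the order statistics with indices outside $S$, together with the endpoints 0 and 1. A maximal run of $r$ consecutive indices in $S$ corresponds to $r$ independent uniform points in a gap between conditioned values. If the gap has length $\ell$, the run contributes at most $(2\|H_1\|_\infty/\ell)^r$ in absolute value.

The gap lengths are jointly Dirichlet, with parameter $r+1$ for a gap holding $r$ points. The parameters total $n+1$. Therefore

$$E\prod_{\rm runs}\ell^{-r}=\frac{n!}{(n-|S|)!\prod_{\rm runs}r!}\le n^{|S|}.$$

Property (c) now gives the first bound.

For the second, let $p_i$ be the density of $U_{(i)}$. The joint density of $(U_{(i)},U_{(i+g)})$ on $u<v$ is

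$$p(u,v)=p_i(u)\,\frac{n-i}{1-u}\,B_{n-i-1,\,g-1}\Big(\frac{v-u}{1-u}\Big).$$

This is a polynomial in $v$ of degree $n-i-1$, with a zero of order $g-1$ at $v=u$. Repeated integration by parts, using $H_l(1)=0$, gives

$$\int_u^1\eta(v)p(u,v)\,dv=\sum_{l=g-1}^{n-i-1}(-1)^{l+1}H_{l+1}(u)\,\partial_v^lp(u,u).$$

Two identities evaluate the terms:

$$|B^{(l)}_{n-i-1,g-1}(0)|=\binom l{g-1}\frac{(n-i-1)!}{(n-i-1-l)!},\qquad \int_0^1\frac{p_i(u)\,du}{(1-u)^{l+1}}=\frac{n!\,(n-i-l-1)!}{(n-i)!\,(n-l-1)!}.$$

Together they give

$$\int_0^1|\partial_v^lp(u,u)|\,du=\binom l{g-1}\frac{n!}{(n-l-1)!}\le2^ln^{l+1}.$$

By (c), $|a_{\{i,i+g\}}|\le\varepsilon^2\sum_{l\ge g-1}\omega^{l+1}\le2\varepsilon^2\omega^g$. This proves (17).

Use the second bound for nonadjacent pairs and the first for all other sets. Since $s\ge1$, we have $n\varepsilon\le1$, and so

$$Q(\eta,\eta)-1\le Cn\varepsilon^4\omega^4+\sum_{r\ge3}(n\varepsilon^2\omega^2)^r\le Cn\varepsilon^4\omega^4\le\frac{C\varepsilon_0^4n^5}{M^{4s+4}}\le\frac{C\varepsilon_0^4}K .$$

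By the Cauchy–Schwarz inequality, the same upper bound holds for $Q(\eta,\eta')-1$. Hence (14) gives (13). This completes the proof of Theorem 3.1. ∎

### B.4 Proof of Theorem 3.2

Use the submodel of Section B.1. Let $x$ denote the value of the survival function of group 0, and write the survival function of group 1 as $v(x)$, for an increasing bijection $v$ of $[0,1]$. On the $x$ scale, group 0 is uniform and group 1 has distribution function $v$. Moreover,

$$u=1-\frac{x+v(x)}2,\qquad \eta=\frac{v'-1}{v'+1},\qquad \beta^{(1)}=\log\frac{xv'(x)}{v(x)}.$$

*Reduction to six integrals.* The ranked data of four subjects depend on $v$ only through

$$I_{ij}(v)=\int_0^1x^iv(x)^j\,dx,\qquad i\ge0,\ j\ge1,\ i+j\le3 .$$

This agrees with the count of independent patterns in Kenyon (2026). To verify it, condition on the number of subjects in group 0.

- With none or four, there is only one ordering of the labels.
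- With one, the probability of an ordering is the integral of a cubic polynomial in $v(x)$.
- With three, it is $\int P\,dv=P(1)-\int P'v\,dx$ for a cubic polynomial $P(x)$.
- With two, it is the integral over $x<x'$ of a quadratic polynomial in $v(x)$ and $v(x')$. The terms $v(x)^j$, $v(x')^j$ and $v(x)v(x')$ integrate to $I_{0j}-I_{1j}$, $I_{1j}$ and $I_{01}^2/2$.

*Perturbation.* Take $v_0(x)=x^\vartheta$ with $1<\vartheta<2$, which satisfies PH. Choose $\vartheta$ so close to 1 that $\log\vartheta<B$ and $|\eta|\le1/4$ on $[0,\tau_1]$. Fix a compact interval $\mathcal I\subset(0,1)$ on which $u<\tau$.

The gradients of the six integrals at $v_0$ are nonzero multiples of

$$1,\quad x,\quad x^2,\quad x^\vartheta,\quad x^{1+\vartheta},\quad x^{2\vartheta}.$$

The exponents are distinct, so these functions are linearly independent on $\mathcal I$. Hence there is a seven-dimensional space of infinitely differentiable functions supported in $\mathcal I$ on which the derivative of $(I_{ij})$ at $v_0$ has rank six. By the implicit function theorem, this space contains arbitrarily small nonzero functions $\psi$ with $I_{ij}(v_0+\psi)=I_{ij}(v_0)$ for all six pairs.

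For small $\psi$, the function $v=v_0+\psi$ is an increasing bijection, and the resulting model satisfies C1–C3. Its coefficient is infinitely differentiable and equals $\log\vartheta$ outside a compact subset of $(0,\tau)$.

The coefficient is not constant on $[0,\tau]$. Otherwise $xv'=\vartheta v$ everywhere, which with $v(1)=1$ forces $v=v_0$. Thus $x_0=d(\beta)>0$.

The ranked data of a block of four have the same law under $v$ and $v_0$. The same holds for smaller blocks, by subsampling. Every rank test therefore has the same rejection probability under the two models. Lemma B.1, with $\epsilon$ arbitrarily small, gives $\mathcal R_{n,K}(x_0)=1$. ∎

## References

Bergsma, W. and Dassios, A. (2014). A consistent test of independence based on a sign covariance related to Kendall's tau. *Bernoulli* 20, 1006–1028.

Cox, D. R. (1972). Regression models and life-tables. *Journal of the Royal Statistical Society B* 34, 187–220.

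Derriennic, M. M. (1981). Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés. *Journal of Approximation Theory* 31, 325–343.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Grambsch, P. M. and Therneau, T. M. (1994). Proportional hazards tests and diagnostics based on weighted residuals. *Biometrika* 81, 515–526.

Hàn, H., Kiwi, M. and Pavez-Signé, M. (2020). Quasi-random words and limits of word sequences. arXiv:2003.03664.

Hoeffding, W. (1948). A non-parametric test of independence. *Annals of Mathematical Statistics* 19, 546–557.

Holt, J. D. and Prentice, R. L. (1974). Survival analyses in twin studies and matched pair experiments. *Biometrika* 61, 17–30.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Annals of Statistics* 11, 286–295.

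Kenyon, R. (2026). Patterns in sequences. arXiv:2601.04078.

Lin, D. Y., Wei, L. J. and Ying, Z. (1993). Checking the Cox model with cumulative sums of martingale-based residuals. *Biometrika* 80, 557–572.

Lin, N. and Xi, R. (2011). Aggregated estimating equation estimation. *Statistics and Its Interface* 4, 73–83.

Liu, M., Shang, Z. and Cheng, G. (2018). How many machines can we use in parallel computing for kernel ridge regression? arXiv:1805.09948.

Moran, S., Snir, M. and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM* 32, 938–949.

Schifano, E. D., Wu, J., Wang, C., Yan, J. and Chen, M.-H. (2016). Online updating of statistical inference in the big data setting. *Technometrics* 58, 393–403.

Shang, Z. and Cheng, G. (2017). Computational limits of a distributed algorithm for smoothing spline. *Journal of Machine Learning Research* 18. arXiv:1512.09226.

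Szabó, B., Vuursteen, L. and van Zanten, H. (2022). Optimal high-dimensional and nonparametric distributed testing under communication constraints. arXiv:2202.00968.

Tarkhan, A. and Simon, N. (2020). BigSurvSGD: Big survival data analysis via stochastic gradient descent. arXiv:2003.00116.

Xue, Y., Wang, H., Yan, J. and Schifano, E. D. (2018). An online updating approach for testing the proportional hazards assumption with streams of survival data. arXiv:1809.01291.

Yanagimoto, T. (1970). On measures of association and a related problem. *Annals of the Institute of Statistical Mathematics* 22, 57–63.
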